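# Exact Penalty for the Arbitrary-Norm Separating Plane by Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two nonempty finite point sets in $R^n$ and a norm, one seeks a plane that minimizes the total distance to it of the misclassified points. Mangasarian reduced this problem to a penalty problem with convex constraints and one bilinear term. He showed that the reduction is valid in the limit for a general norm, and that for the one and infinity norms a single vertex is an exact solution along a subsequence of penalty parameters. We give a short self-contained proof of this theorem, based on one inequality that comes from rescaling the equation of the plane. The proof also gives a stronger conclusion: for every norm, the penalized and constrained problems have the same global solutions if and only if the penalty parameter exceeds the minimal total distance. For the one and infinity norms, one vertex serves for all such parameters.

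## 1 Introduction

When two finite point sets cannot be separated by a plane, a natural measure of the error of a plane is the total distance to it of the points on the wrong side. Mangasarian [11] treated this criterion for an arbitrary norm in three steps. A projection formula [11, Theorem 2.1] turns it into a minimization over the unit sphere of the dual norm. The sphere is then described by two balls and a bilinear inequality [11, Theorem 3.1]. Finally, the bilinear inequality is moved into the objective as a penalty [11, Theorem 3.2]. The first two steps lead up to the third, which we take as the main theorem. We prove all three, so nothing from [11] is assumed. Our simplification concerns the third. The projection formula goes back to Ascoli [1, 14], and we give its classical two-line proof, which is shorter than the saddlepoint proof in [11] but on which we claim no improvement.

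The only proof of the penalty theorem known to us is the original one. Later work on this separation problem includes exact algorithms [2] and the geometry of optimal planes [4]. The original proof has four ingredients: a convergence theorem for exterior penalty methods [10], the Frank–Wolfe existence theorem for quadratic programs [7], two linear programs that produce a vertex solution of a bilinear program [3], and the extraction of a subsequence along which one vertex repeats.

We use none of these. Let $f$ be the error function, $\mu$ its minimum on the dual unit sphere, $w't\le 1$ the bilinear term, and $\alpha>\mu$ the penalty parameter. Scaling gives $f\ge\mu\,w't$, and so

$$f-\alpha\,w't\ \ge\ (\mu-\alpha)\,w't\ \ge\ \mu-\alpha .$$

Equality holds precisely at the solutions of the constrained problem (Theorem 3.2). The solution set therefore stops changing once $\alpha$ passes $\mu$, and there is no limiting process to analyze. Both assertions of [11, Theorem 3.2] then follow from the compactness of this one set (Corollaries 3.3 and 3.4).

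The underlying ideas have precedents. Comparing a parameter with the optimal value of a ratio is Dinkelbach's device [6]. The closest work we know concerns ratios of homogeneous functions. Hein and Bühler [8] minimize a homogeneous convex function minus a linear term over a ball, as one step of an inverse power method. Qi, Huang, Yang and Huang [12, Section 3] characterize global minimizers of such a ratio by an inequality of the type (10) below. Exactness of a penalty can also be derived from a Lipschitz constant and a bound on the distance to the feasible set [5, Proposition 2.4.3]. Yuan and Ghanem [15] take that route for a bilinear penalty on binary constraints. The scaling argument needs neither estimate, and it gives the sharp threshold. That separable bilinear programs have vertex solutions is well known [9, 3], and choosing a farthest point to obtain an extreme point is a standard device of convexity. Our contribution is the observation that scaling alone makes the penalty of [11] exact, and the resulting proof.

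We close this section with notation. Vectors are columns, a prime denotes transposition, $e$ is a vector of ones, and $A_i$ is row $i$ of a matrix $A$. The vector $x_+$ has components $\max\{x_i,0\}$. A vertex of a polyhedron $U$ is a point $u\in U$ such that $u\pm d\in U$ only for $d=0$. Throughout, $\|\cdot\|$ is an arbitrary norm on $R^n$. Its dual norm [13] is $\|w\|_*:=\max_{\|t\|=1}w't$, and $t(w)$ denotes any maximizer. By these definitions,

$$\|t(w)\|=1,\qquad w't(w)=\|w\|_*,\qquad |w'x|\le\|w\|_*\|x\|\quad\text{for all }x\in R^n. \tag{1}$$

## 2 Projection on a Plane in a General Norm

The following classical result identifies the objective function of Section 3 as a sum of distances. It has no other role there.

**Theorem 2.1 Projection Formula.** *Let $P:=\{x\mid w'x=\gamma\}$ with $w\ne0$, and let $q\in R^n$. Then*

$$p:=q-\frac{w'q-\gamma}{\|w\|_*}\,t(w) \tag{2}$$

*is a point of $P$ nearest to $q$ in the norm $\|\cdot\|$, and $\|q-p\|=|w'q-\gamma|/\|w\|_*$.*

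**Proof** By (1), $w'p=w'q-(w'q-\gamma)=\gamma$, so $p\in P$. Again by (1), every $x\in P$ satisfies

$$\|q-p\|=\frac{|w'q-\gamma|}{\|w\|_*}=\frac{|w'(q-x)|}{\|w\|_*}\le\|q-x\|.\qquad\diamondsuit$$

## 3 The Separating Plane as an Exact Penalty Problem

Let the two point sets be the rows of $A\in R^{m\times n}$ and $B\in R^{k\times n}$, with $m,k\ge1$. The first set should lie in the halfspace $w'x\ge\gamma$ and the second in $w'x\le\gamma$. Define

$$f(w,\gamma):=e'(e\gamma-Aw)_++e'(Bw-e\gamma)_+ . \tag{3}$$

This function is continuous and nonnegative, and $f(cw,c\gamma)=cf(w,\gamma)$ for $c>0$. When $\|w\|_*=1$, Theorem 2.1 shows that it is the total distance of the misclassified points to the plane. The separating plane problem is therefore

$$\mu:=\min\{f(w,\gamma)\mid \|w\|_*=1,\ \gamma\in R\}. \tag{4}$$

Let

$$D:=\{(w,\gamma,t)\in R^{n+1+n}\mid \|w\|_*\le1,\ \|t\|\le1\}. \tag{5}$$

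The bilinearly constrained problem and its penalty version are

$$\min\{f(w,\gamma)\mid (w,\gamma,t)\in D,\ w't\ge1\}, \tag{6}$$

$$\min\{f(w,\gamma)-\alpha\,w't\mid (w,\gamma,t)\in D\},\qquad\alpha>0. \tag{7}$$

Problems (4), (6) and (7) are problems (17), (18) and (19) of [11]. By (1),

$$w't\le\|w\|_*\le1\quad\text{on }D. \tag{8}$$

We first record the equivalence of (4) and (6), proved as in [11], together with the existence of solutions.

**Theorem 3.1 Bilinear Constraint.** *A pair $(w,\gamma)$ is feasible for (4) if and only if $(w,\gamma,t)$ is feasible for (6) for some $t$. Both problems attain the minimum $\mu$, and the solution set of (6) is the nonempty compact set*

$$S:=\{(w,\gamma,t)\in D\mid w't=1,\ f(w,\gamma)=\mu\}. \tag{9}$$

**Proof** By (8), a feasible point of (6) has $w't=\|w\|_*=1$. Conversely, if $\|w\|_*=1$, then $(w,\gamma,t(w))$ is feasible for (6). The two problems have the same objective, and hence the same infimum. Finally,

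$$f(w,\gamma)\ge\max\{\gamma-A_1w,\ B_1w-\gamma\},$$

so an upper bound on $f$ bounds $|\gamma|$ on $D$. The feasible level sets of (6) are thus compact. Hence the minimum is attained and $S$ is compact. $\diamondsuit$

We now come to the main result.

**Theorem 3.2 Exact Penalty for Every Norm.** *If $\alpha>\mu$, the solution set of the penalty problem (7) is exactly the solution set $S$ of (6). If $0<\alpha\le\mu$, then (7) is solved by the origin, which is infeasible for (6).*

**Proof** For all $(w,\gamma)$,

$$f(w,\gamma)\ge\mu\|w\|_* . \tag{10}$$

For $w=0$ this says $f\ge0$. For $w\ne0$ it holds because $(w,\gamma)/\|w\|_*$ is feasible for (4), with objective value $f(w,\gamma)/\|w\|_*$.

Let $\alpha>\mu$. Since $\mu\ge0$, inequalities (10) and (8) give, on $D$,

$$f(w,\gamma)-\alpha\,w't\ \ge\ (\mu-\alpha)\,w't\ \ge\ \mu-\alpha. \tag{11}$$

Equality holds throughout if and only if $w't=1$ and $f(w,\gamma)=\mu$, that is, exactly on $S$. Since $S$ is nonempty, it is the solution set of (7).

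If $0<\alpha\le\mu$, then (10) and (8) give $f(w,\gamma)-\alpha\,w't\ge(\mu-\alpha)\|w\|_*\ge0$ on $D$, and the origin attains the value $0$. $\diamondsuit$

One need not know $\mu$ to choose the parameter. By (10), any $\alpha>f(w^0,\gamma^0)/\|w^0\|_*$ will do, where $(w^0,\gamma^0)$ is any trial plane with $w^0\neq0$.

The first assertion of [11, Theorem 3.2] is now immediate.

**Corollary 3.3 Accumulation Points.** *For any norm, (7) has a solution for each $\alpha>0$. If $\alpha_i\uparrow\infty$ and $(w^i,\gamma^i,t^i)$ solves (7) with $\alpha=\alpha_i$, then this sequence has an accumulation point, and every accumulation point solves (6).*

**Proof** Theorem 3.2 gives a solution for each $\alpha>0$, and it places all but finitely many terms of the sequence in the compact set $S$. $\diamondsuit$

The second assertion concerns vertices for the one and infinity norms. As in [11], these are vertices of the polyhedron obtained by introducing slack variables $y\in R^m$, $z\in R^k$ and $s\in R^n$. Both norms use the constraints

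$$y\ge e\gamma-Aw,\quad y\ge0,\quad z\ge Bw-e\gamma,\quad z\ge0. \tag{12}$$

The polyhedron is a product $U\times V$. When $\|\cdot\|$ is the 1-norm,

$$U:=\{(w,\gamma,y,z)\mid (12),\ -e\le w\le e\},\qquad V:=\{(t,s)\mid -s\le t\le s,\ e's\le1\}.$$

When $\|\cdot\|$ is the $\infty$-norm,

$$U:=\{(w,\gamma,y,z,s)\mid (12),\ -s\le w\le s,\ e's\le1\},\qquad V:=\{t\mid -e\le t\le e\}.$$

In either case (6) and (7) take the forms

$$\min\{e'y+e'z\mid (u,v)\in U\times V,\ w't\ge1\}, \tag{13}$$

$$\min\{e'y+e'z-\alpha\,w't\mid (u,v)\in U\times V\}. \tag{14}$$

For the 1-norm these are problems (20) and (21) of [11].

**Corollary 3.4 A Fixed Vertex Solution.** *For the 1-norm, and likewise for the $\infty$-norm, there is a vertex of $U\times V$ that solves (13) and also solves (14) for every $\alpha>\mu$. Its components $(w,\gamma,t)$ solve (6), and solve (7) for every $\alpha>\mu$.*

**Proof** The projection of $U\times V$ on the variables $(w,\gamma,t)$ is $D$, and the minimum of $e'y+e'z$ under (12) for fixed $(w,\gamma)$ is $f(w,\gamma)$. By Theorems 3.1 and 3.2, problem (13) and all the problems (14) with $\alpha>\mu$ therefore have the same nonempty solution set

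$$\hat S:=\{(u,v)\in U\times V\mid (w,\gamma,t)\in S,\ e'y+e'z=\mu\}.$$

This set is compact, because $S$ is compact, $y,z\ge0$ and $0\le s\le e$. Choose $(u,v)\in\hat S$ maximizing $\|u\|_2^2+\|v\|_2^2$, and fix any $\alpha>\mu$.

Suppose that $u\pm d\in U$. For fixed $v$ the objective of (14) is affine in $u$, so its values at $(u\pm d,v)$ average to the minimum. Both points therefore lie in $\hat S$. The two numbers $\|u\pm d\|_2^2$ average to $\|u\|_2^2+\|d\|_2^2$, so maximality forces $d=0$. Hence $u$ is a vertex of $U$. The objective is also affine in $v$ for fixed $u$, so the same argument makes $v$ a vertex of $V$. Thus $(u,v)$ is a vertex of $U\times V$. $\diamondsuit$

For any sequence $\alpha_i\uparrow\infty$, this vertex works for all sufficiently large $i$, and in particular along a subsequence. Corollaries 3.3 and 3.4 thus contain all of [11, Theorem 3.2].

A small example shows how the threshold depends on the norm.

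**Example 3.5** In $R^2$, let the first set be $\{(0,0)\}$ and the second $\{(\pm1,0),(0,\pm1)\}$. Then

$$f(w,\gamma)\ge\gamma_++(\|w\|_\infty-\gamma)_+\ge\|w\|_\infty,$$

with equality throughout at $\gamma=\|w\|_\infty$. Minimizing over $\gamma$ and $t$ reduces (7) to

$$\min\{\|w\|_\infty-\alpha\|w\|_*\mid\|w\|_*\le1\}.$$

When distances are measured in the 1-, 2- and $\infty$-norms, the thresholds are $\mu=1$, $1/\sqrt2$ and $1/2$ respectively. For the 2-norm and $\alpha<1/\sqrt2$, every solution has $w=0$ and gives no plane. For every $\alpha>1/\sqrt2$ the solutions are $w=t=(\pm1,\pm1)'/\sqrt2$, $\gamma=1/\sqrt2$, which give the four optimal lines $\pm x_1\pm x_2=1$.

## 4 Summary & Conclusion

The penalty theorem for the arbitrary-norm separating plane follows from the scaling inequality (10) and the case of equality in (11). Beyond the definition of the dual norm, the proof uses only elementary compactness. It shows, for nonempty finite point sets and every norm, that the penalty is exact precisely when its parameter exceeds the minimal total distance. Polyhedrality of the norm matters only for the statement about vertices. These results concern global solutions. The penalty problem remains nonconvex, and we make no claim about the cost of solving it.
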